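# Local Convergence of Combinatorial Reconditioning via One Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Forest preconditioners speed up the proximal gradient method for total variation problems on weighted graphs. Ye, Möllenhoff, Wu and Cremers (2020) proved that the method identifies the active edges and then converges linearly, at an explicit rate when the forests are nested on the inactive edges. We give a short, self-contained proof of this result, with the same assumptions, norm and constant. We write the error in a basis of the inactive coordinates that is orthonormal for the preconditioner. For nested forests, this basis can be chosen so that its image on the vertices consists of repeated copies of orthonormal vectors. The rate then follows by counting the copies. The count gives the whole spectrum, which also yields local finite termination for the fused Lasso.

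## 1 Introduction

A preconditioner for a constrained problem should suit the directions in which the iterates can still move. Ye, Möllenhoff, Wu and Cremers [9] made this precise for graph total variation. Their main result has two parts: a local rate for general metrics [9, Theorem 2], and its evaluation for *inactively nested forests* [9, Theorem 5].

Their proof spends its effort in two places:

**(i)** The iteration is reduced to unconstrained gradient descent. This uses the identification theorem of Burke and Moré, a rescaling of the feasible set and its normal cones, and a separate convergence lemma.

**(ii)** The matrix that governs the rate is decomposed into projections. This uses blockwise square roots and pseudoinverses, an idempotency check and a rank argument. Its extreme eigenvalues are then bounded, and the bounds are shown to be attained.

We show that one choice of coordinates handles both. The reduction in **(i)** becomes a multiplication of the optimality condition by a basis matrix, and **(ii)** becomes a count of repeated columns. Only calculus and linear algebra are used.

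Let $\mathcal G=(\mathcal V,\mathcal E,\omega)$ be a finite loopless graph with positive edge weights and a fixed orientation. Put $(\nabla u)_e=u_i-u_j$ for $e=(i,j)$, and $K=\operatorname{diag}(\omega)\nabla$. For a proper, closed, convex function $G$, the problem is

$$\min_{u\in\mathbb R^{\mathcal V}}\ G(u)+\|Ku\|_1 .$$

**(Dual) proximal gradient (PG).** As in [9], the conjugate $G^*$ is $C^2$, with $l_{G^*}I\preceq\nabla^2G^*\preceq L_{G^*}I$ and $l_{G^*}>0$. The dual problem

$$\min_{\|p\|_\infty\le1}\ G^*(-K^\top p) \tag{1}$$

is solved by the iteration

$$p^{k+1}=\operatorname*{arg\,min}_{\|p\|_\infty\le1}\ -\langle Ku^k,p\rangle+\frac t2\|p-p^k\|_{T_k}^2,\qquad u^k=\nabla G^*(-K^\top p^k). \tag{2}$$

Here $t>0$, each $T_k$ is symmetric positive definite, and $\|\cdot\|_T$ is the norm of $\langle p,q\rangle_T=p^\top Tq$. We write $\kappa(G^*)=L_{G^*}/l_{G^*}$. For a nonzero matrix, $\kappa$ is the ratio of its largest to its smallest nonzero singular value.

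### 1.1 Related work on local rates and forest metrics

The closest work is [9], which contains the only earlier proof of the full result that we know. Forest metrics come from Möllenhoff et al. [4], whose Theorem 3 gives the condition number of nested forests when no edge is active.

Finite identification for gradient projection goes back at least to Bertsekas [1], and Burke and Moré [2] gave a general criterion. Nutini, Schmidt and Hare [6] gave an elementary coordinatewise proof for strongly convex problems in the Euclidean metric. Our identification step uses the same classical idea, that a multiplier with a nonzero limit is eventually nonzero.

Reduced coordinates on a face are standard in null-space methods [5]. Vu and Raich [8, Corollary 1] express local rates through a Euclidean orthonormal basis of the tangent space. Our contraction estimate uses an averaged Hessian and the fact that a convergent sequence has no error in directions along which it never moves. Both devices appear in Liang, Fadili and Peyré [3, proof of Theorem 3.3] and in [9, Lemma 1].

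Our contribution is to run the entire argument in a basis that is orthonormal for the preconditioner, and to adapt that basis to the forests.

## 2 Local convergence analysis

The active set of a feasible $p$ is $\mathcal A(p)=\{e:|p_e|=1\}$, and its complement $\mathcal I(p)$ is the inactive set. For $\mathcal F\subseteq\mathcal E$, we regard $\mathbb R^{\mathcal F}$ as the subspace of vectors in $\mathbb R^{\mathcal E}$ that vanish outside $\mathcal F$.

Fix a splitting $\mathcal E=\mathcal A\sqcup\mathcal I$ and a symmetric positive definite $T$. Let $P_{\mathcal A}$ be the coordinate projection onto $\mathbb R^{\mathcal A}$, and let $\Pi_{U(\mathcal A)}$ be the orthogonal projection onto $U(\mathcal A)=\ker(P_{\mathcal A}T^{-1/2})$. The rate in [9] is expressed through the singular values of $\Pi_{U(\mathcal A)}T^{-1/2}K$. The squares of the nonzero ones are the nonzero eigenvalues of

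$$\Pi_{\mathcal I}:=K^\top T^{-1/2}\,\Pi_{U(\mathcal A)}\,T^{-1/2}K .$$

The following lemma translates this notation into ours. Square roots play no further role in the proofs.

**Lemma 1.** *Let the columns of $Q$ be any $T$-orthonormal basis of $\mathbb R^{\mathcal I}$, and put $B=K^\top Q$. Then $\Pi_{\mathcal I}=BB^\top$.*

*Proof.* The columns of $T^{1/2}Q$ are an orthonormal basis of $T^{1/2}\mathbb R^{\mathcal I}=U(\mathcal A)$. Hence $\Pi_{U(\mathcal A)}=T^{1/2}QQ^\top T^{1/2}$. ∎

**Theorem 2** (cf. [9, Theorem 2]). *Let the iterates of (2) converge to a minimizer $p^*$ of (1). Put $u^*=\nabla G^*(-K^\top p^*)$, $\mathcal A=\mathcal A(p^*)$ and $\mathcal I=\mathcal I(p^*)$. Assume that*

- *(A1) $(Ku^*)_e\neq0$ for every $e\in\mathcal A$;*
- *(A2) $\underline t I\preceq T_k\preceq\bar tI$ for all $k$, with constants $\underline t,\bar t>0$;*
- *(A3) $T_k$ is determined by $\mathcal A(p^k)$.*

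*Then there is a $\bar k$ such that the following hold for all $k\ge\bar k$.*

*(i) Finite identification: $\mathcal A(p^k)=\mathcal A$, $p^k-p^*\in\mathbb R^{\mathcal I}$, and $T_k$ equals a fixed matrix $T$. In particular, $p^k=p^*$ if $\mathcal I=\emptyset$.*

*(ii) Local linear convergence: if $\mathcal I\ne\emptyset$, put $\alpha=l_{G^*}\lambda_{\min>0}(\Pi_{\mathcal I})$ and $\beta=L_{G^*}\lambda_{\max}(\Pi_{\mathcal I})$. Then*

$$\|p^{k+1}-p^*\|_T\le\max\{|1-\alpha/t|,\,|1-\beta/t|\}\ \|p^k-p^*\|_T . \tag{3}$$

*For $t=(\alpha+\beta)/2$, this gives*

$$\|p^k-p^*\|_T\le\Big(\frac{\varphi-1}{\varphi+1}\Big)^{k-\bar k}\|p^{\bar k}-p^*\|_T,\qquad \varphi=\frac\beta\alpha=\kappa(\Pi_{U(\mathcal A)}T^{-1/2}K)^2\,\kappa(G^*). \tag{4}$$

*Proof.* (i) The negative gradients of the objectives in (2) and (1), at their minimizers $p^{k+1}$ and $p^*$, are

$$r^k=Ku^k-tT_k(p^{k+1}-p^k),\qquad r^*=Ku^* .$$

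At a minimizer over a box, the partial derivative in each interior coordinate is zero. So $r^k$ vanishes on $\mathcal I(p^{k+1})$, and $r^*$ vanishes on $\mathcal I$. Also $r^k\to r^*$, by (A2).

If $e\in\mathcal I$, then eventually $|p^k_e|<1$. If $e\in\mathcal A$, then eventually $r^k_e\ne0$ by (A1), so $p_e^{k+1}=\pm1$, and by convergence this sign is eventually $p^*_e$. Together with (A3), this proves (i).

(ii) Take $Q$ and $B$ as in Lemma 1. For $k\ge\bar k$ write $p^k-p^*=Qx^k$, so that $\|x^k\|=\|p^k-p^*\|_T$. Since $r^k-r^*$ vanishes on $\mathcal I$ and $Q^\top TQ=I$,

$$0=Q^\top(r^k-r^*)=B^\top(u^k-u^*)-t(x^{k+1}-x^k).$$

Moreover $u^k-u^*=-M_kBx^k$, where $M_k=\int_0^1\nabla^2G^*(-K^\top p^*-sBx^k)\,ds$ satisfies $l_{G^*}I\preceq M_k\preceq L_{G^*}I$. Therefore

$$x^{k+1}=(I-t^{-1}B^\top M_kB)\,x^k . \tag{5}$$

All increments lie in the subspace $W=\operatorname{ran}B^\top$, and $x^k\to0$. Hence $x^k=\sum_{j\ge k}(x^j-x^{j+1})\in W$.

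The eigenvalues of $B^\top B$ on $W$ are the nonzero eigenvalues of $BB^\top=\Pi_{\mathcal I}$. So the symmetric matrix $B^\top M_kB$, which maps $W$ into itself, lies between $\alpha I$ and $\beta I$ on $W$. Taking norms in (5) gives (3). At $t=(\alpha+\beta)/2$ the factor in (3) is $(\beta-\alpha)/(\beta+\alpha)$, which gives (4). ∎

The statement in [9] leaves $t$ implicit. Its proof takes the value $t=(\alpha+\beta)/2$ from Lemma 1 of that paper, so (4) is exactly the bound proved there. Some condition on $t$ is necessary. For a single edge of weight one, with $G=\frac12\|\cdot\|^2$, $T_k=2$ and $t=2$, we have $\varphi=1$ but $p^{k+1}=p^k/2$.

The iteration bound of [9, Corollary 3] follows at once.

**Corollary 3.** *In the setting of (4), $\|p^k-p^*\|\le\varepsilon$ for every $k\ge\bar k$ with*

$$k-\bar k\ge\frac{\varphi+1}2\log\frac{\sqrt{\kappa(T)}\,\|p^{\bar k}-p^*\|}{\varepsilon}.$$

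*Proof.* Passing to Euclidean norms in (4) costs a factor $\sqrt{\kappa(T)}$, and $\frac{\varphi-1}{\varphi+1}\le e^{-2/(\varphi+1)}$. ∎

## 3 Combinatorial preconditioner

We now use the freedom to choose $Q$. Let $\mathcal E=\mathcal E_1\sqcup\dots\sqcup\mathcal E_L$ be a partition into forests, and let $K_l$ consist of the rows of $K$ indexed by $\mathcal E_l$. The preconditioner $T$ of [4, 9] is block diagonal with blocks $K_lK_l^\top$. In other words, for $p\in\mathbb R^{\mathcal E_l}$ and $q\in\mathbb R^{\mathcal E_{l'}}$,

$$\langle p,q\rangle_T=\begin{cases}\langle K^\top p,K^\top q\rangle&\text{if }l=l',\\ 0&\text{if }l\ne l'.\end{cases} \tag{6}$$

The support of a nonzero $p\in\mathbb R^{\mathcal E_l}$ has a leaf, and $K^\top p$ is nonzero at that vertex. So $K^\top$ is injective on each $\mathbb R^{\mathcal E_l}$, and $T$ is positive definite. Given $\mathcal E=\mathcal A\sqcup\mathcal I$, it also follows that

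$$\mathcal S_{\mathcal I,l}:=\operatorname{span}\{\nabla_e^\top:e\in\mathcal I\cap\mathcal E_l\}=K^\top\mathbb R^{\mathcal I\cap\mathcal E_l}$$

has dimension $n_l:=|\mathcal I\cap\mathcal E_l|$.

**Theorem 4** (cf. [9, Theorem 5]). *If $\mathcal S_{\mathcal I,1}\supseteq\dots\supseteq\mathcal S_{\mathcal I,L}$, then the nonzero eigenvalues of $\Pi_{\mathcal I}$, listed with multiplicity, are*

$$m_j=\#\{l:n_l\ge j\},\qquad j=1,\dots,n_1 .$$

*In particular, suppose that the forests are inactively nested as defined in [9]:*

$$\mathcal S_{\mathcal I,1}=\dots=\mathcal S_{\mathcal I,\hat l}\supsetneq\mathcal S_{\mathcal I,\hat l+1}\supseteq\dots\supseteq\mathcal S_{\mathcal I,L}\supsetneq\{0\}. \tag{7}$$

*Then $\lambda_{\max}(\Pi_{\mathcal I})=L$ and $\lambda_{\min>0}(\Pi_{\mathcal I})=\hat l$. For this $T$ and $\mathcal I$, the constant in Theorem 2 is thus*

$$\varphi=(L/\hat l)\,\kappa(G^*).$$

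*Proof.* Starting from the smallest subspace, choose orthonormal vectors $b_1,\dots,b_{n_1}$ such that the first $n_l$ of them span $\mathcal S_{\mathcal I,l}$, for every $l$. For $j\le n_l$, let $q_{l,j}\in\mathbb R^{\mathcal I\cap\mathcal E_l}$ satisfy $K^\top q_{l,j}=b_j$.

By (6), these $\sum_l n_l=|\mathcal I|$ vectors are $T$-orthonormal, so we may take them as the columns of $Q$. The columns of $B=K^\top Q$ are then the vectors $b_j$, with $b_j$ repeated $m_j$ times. By Lemma 1,

$$\Pi_{\mathcal I}=BB^\top=\sum_{j=1}^{n_1}m_j\,b_jb_j^\top ,$$

which is a spectral decomposition. Under (7), the largest count is $m_1=L$ and the smallest is $m_{n_1}=\hat l$. ∎

This completes the proof of the main result of [9].

## 4 Application to the fused Lasso

Theorem 4 shows that all nonzero eigenvalues lie in $\{1,\dots,L\}$. For a quadratic data term they can be removed one at a time by varying the step size, as in Richardson's iteration [7]. This by-product is not needed above.

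**Corollary 5.** *Let $G(u)=\frac12\|u-f\|^2$, and let $p^*$ be a minimizer of (1) satisfying (A1). Assume (A3), and let the metric assigned to $\mathcal A(p^*)$ be a forest metric with $\mathcal S_{\mathcal I,1}\supseteq\dots\supseteq\mathcal S_{\mathcal I,L}$ for $\mathcal I=\mathcal I(p^*)$. Run (2) with $t=1$ at step $k=0$, and with $t=k$ at steps $k=1,\dots,L$. If the feasible point $p^0$ is close enough to $p^*$, then $p^{L+1}$ minimizes (1).*

*Proof.* Only finitely many pairs $(t,T_k)$ can occur. For each of them, the update is a gradient step followed by a projection, so it is continuous, and it fixes $p^*$. Thus, as $p^0\to p^*$, we have $p^{k+1}\to p^*$ and $r^k\to r^*$ for $0\le k\le L$.

For $p^0$ close enough, the argument for Theorem 2(i) shows that $p^1,\dots,p^{L+1}$ have active set $\mathcal A(p^*)$ and agree with $p^*$ on it. If $\mathcal I=\emptyset$, we are done. Otherwise (5) holds for $1\le k\le L$, with $M_k=I$ and $t=k$. Multiplying by $B$ gives

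$$K^\top(p^{L+1}-p^*)=Bx^{L+1}=\prod_{k=1}^L\big(I-k^{-1}\Pi_{\mathcal I}\big)\,Bx^1 .$$

By Theorem 4, the product vanishes on $\operatorname{ran}\Pi_{\mathcal I}=\operatorname{ran}B$. So $p^{L+1}$ is feasible and has the same objective value as $p^*$. ∎

## 5 Discussion and conclusion

The proof in [9] first rescales the whole edge space by $T^{1/2}$ and then restricts to the optimal face. The rescaling destroys the coordinate structure of the box, and projections and pseudoinverses are needed to recover it. We restrict first and normalize afterwards. The face then remains a translate of a coordinate subspace, and we are free to choose a basis that fits the forests.

Of the original argument we keep the classical contraction estimate, proved in the lines around (5). The external identification theorem, the normal cones, the rescaled auxiliary problem, the decomposition lemma [9, Lemma 4] and the separate estimates of the two extreme eigenvalues are no longer needed. As in [9], the rate is local, and Theorem 2 takes convergence of the iterates as a hypothesis.
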